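# Tight Convergence Rate Bounds for Conjugate Gradients with Any Restart Length Under Power Law Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems with target exponent $\zeta$ and eigenvalue exponent $\nu$, Velikanov and Yarotsky established the loss rates $n^{-\zeta}$ for Steepest Descent and $n^{-(2+\nu)\zeta}$ for Conjugate Gradients. We show that these rates are the endpoints of a single law. If Conjugate Gradients is restarted every $s$ steps, its worst-case loss after $m$ cycles is of order $(ms^{2+\nu})^{-\zeta}$, with constants independent of $m$ and $s$. For every $\zeta>0$, a single problem attains this order for all $m$ and $s$; in fact, any problem that is hard for the unrestarted method does. We also find the exact leading constant of the worst-case loss as $m\to\infty$, uniformly in $s$. In particular, this gives the sharp constant for Steepest Descent. The proofs rest on a family of monotone quantities obtained by shifting the spectrum.

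**Keywords:** Steepest Descent, Conjugate Gradients, restarts, power-law spectrum, tight bounds, sharp constants

## 1 Introduction

A classical way to choose learning rates for a quadratic loss is to minimize the loss exactly over the available search directions. Steepest Descent (SD) does this along the current gradient, and Conjugate Gradients (CG) does it over the span of all past gradients. Between them lies CG restarted every $s$ steps, which we denote by CG($s$). It is also known as the optimum $s$-gradient method (Forsythe, 1968).

When the spectrum of the Hessian reaches down to zero, convergence is governed by the distribution of the target over the small eigenvalues. Velikanov and Yarotsky (2024), cited below as VY, studied problems in which the target has spectral mass $O(\lambda^\zeta)$ below $\lambda$ and the eigenvalues are $O(k^{-\nu})$. Their main result is a table of tight rates. Its adaptive column contains their principal new lower bounds, and gives $n^{-\zeta}$ for SD and $n^{-(2+\nu)\zeta}$ for CG.

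The two entries have unrelated proofs. The analysis of SD uses the limiting period-2 regime of that method, so its constants depend on the problem. The lower bound for CG uses one specially designed operator and requires $\zeta$ to be non-integer. Neither argument describes the passage from one rate to the other. We show that after $n\ge s$ steps of CG($s$) the tight rate is
$$L(\mathbf w_n)\asymp n^{-\zeta}\,s^{-(1+\nu)\zeta}. \tag{1}$$

The difficulty is uniformity in both $n$ and $s$. Each cycle multiplies the spectral measure by the square of an oscillating polynomial that depends on the whole history. A lower bound must show that no later cycle can exploit the resulting irregularities.

**Our contribution.**

1. We prove the upper bound in (1) for all $n\ge s\ge1$, with a constant depending only on $\zeta$ and $\nu$. It extends to cycles of unequal lengths.
2. We prove the matching lower bound, simultaneously for all $n$ and $s$, on every problem on which unrestarted CG attains its worst-case order. These include the ordinary diagonal power-law problems for every $\zeta>0$.
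3. We find the exact worst-case constant as the number of cycles grows, uniformly in $s$. For example, the worst-case loss of SD over convex quadratics with given bounds on $\lambda_{\max}$ and $\|\mathbf w_0-\mathbf w_*\|$ is
$$\frac{\lambda_{\max}\|\mathbf w_0-\mathbf w_*\|^2}{8en}\,(1+o(1)). \tag{2}$$
4. We show that Gradient Descent (GD) with a different adaptive rule, and no momentum, attains the CG rate $O(n^{-(2+\nu)\zeta})$ at every step.

**Paper organization.** Section 2 fixes the assumptions and algorithms. Section 3 compares our results with those of VY, and Section 4 states them in full. Related work and most proofs are in the appendix.

## 2 The setting

### 2.1 Problem definition and spectral assumptions

Let $J$ be an operator between Hilbert spaces, with dense range and $\|J\|\le1$. We minimize
$$L(\mathbf w)=\tfrac12\|J\mathbf w-\mathbf f_*\|^2$$
starting from $\mathbf w_0=0$. Put $A=J^\dagger J$ and $\widetilde A=JJ^\dagger$, and let $\rho$ be the spectral measure of $\widetilde A$ associated with $\mathbf f_*$. It is a finite measure on $(0,1]$, and every such measure can occur.

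For the methods considered here, $\mathbf f_*-J\mathbf w_n=p(\widetilde A)\mathbf f_*$, where $p$ has degree at most $n$ and is *residual*, meaning $p(0)=1$. Hence $L(\mathbf w_n)=\frac12\int p^2d\rho$.

**The assumptions.** Fix $\zeta>0$ and $\nu\ge0$. We use the target expansion condition of VY,
$$\rho((0,\lambda])\le\lambda^\zeta\quad\text{for all }\lambda>0, \tag{3}$$
or the stronger classical source condition,
$$\int\lambda^{-\zeta}d\rho\le1. \tag{4}$$
We write the eigenvalue decay condition as follows:
$$\text{for each }k\ge1,\text{ fewer than }k\text{ points of }\operatorname{supp}\rho\text{ exceed }k^{-\nu}. \tag{5}$$
For $\nu>0$, this describes exactly the measures arising from compact operators with eigenvalues $\lambda_k\le k^{-\nu}$. For $\nu=0$ it imposes nothing, so continuous spectra are included. Other normalizations are obtained by rescaling $J$ and $\mathbf f_*$.

Let $\mathrm P$ be the class of measures satisfying (3) and (5), and let $\mathrm P'\subset\mathrm P$ be the class satisfying (4) and (5). Under (3), we have $\int f\,d\rho\le\int_0^\infty f\,d(\lambda^\zeta)$ for every nonincreasing $f\ge0$. Under (4), we have $\int f\,d\rho\le\sup\lambda^\zeta f(\lambda)$. Therefore
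$$\int e^{-t\lambda}d\rho\le\kappa\,t^{-\zeta},\qquad \kappa=\begin{cases}\Gamma(\zeta+1)&\text{for }\mathrm P,\\ (\zeta/e)^\zeta&\text{for }\mathrm P'.\end{cases} \tag{6}$$

**Model measures.** As in VY, for $\nu>0$ let
$$\rho_{\zeta,\nu}=\sum_{k\ge1}\big(k^{-\nu\zeta}-(k+1)^{-\nu\zeta}\big)\delta_{k^{-\nu}},$$
and let $\rho_{\zeta,0}=d(\lambda^\zeta)$ on $(0,1]$. These measures belong to $\mathrm P$. For $\lambda\le1$, the ratio $\rho_{\zeta,\nu}((0,\lambda])/\lambda^\zeta$ lies in $[2^{-\nu\zeta},1]$, and it tends to 1 as $\lambda\to0$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\zeta$ and $\nu$. Their values may change from line to line.

### 2.2 Optimization algorithms

CG($s$) proceeds in cycles of $s$ steps. For $k\ge0$ and $1\le i\le s$, the iterate $\mathbf w_{ks+i}$ minimizes $L$ over
$$\mathbf w_{ks}+\operatorname{span}\{A^j\nabla L(\mathbf w_{ks}):0\le j<i\}.$$
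We assume exact arithmetic and write $L_{m,s}=L(\mathbf w_{ms})$. Thus $L_{n,1}$ is the loss of SD and $L_{1,n}$ is the loss of unrestarted CG. The loss does not increase within a cycle, so it suffices to study $L_{m,s}$.

## 3 Overview of results

| Method | VY | This paper |
|---|---|---|
| SD | $O(n^{-\zeta})$, tight in order | worst case $\frac\kappa2(4n)^{-\zeta}(1+o(1))$ |
| CG($s$), $m$ cycles | not considered | $\Theta((ms^{2+\nu})^{-\zeta})$ for all $m,s$; worst case $\frac\kappa2(2mM_s)^{-\zeta}(1+o(1))$ |
| CG, $\nu>0$ | $O(n^{-(2+\nu)\zeta})$, attained by one example for $\zeta\notin\mathbb Z$ | attained for all $\zeta>0$ by every problem in $\mathrm P$ satisfying (13) |
| Single-step, adaptive | $O(n^{-\zeta})$, using SD | $O(n^{-(2+\nu)\zeta})$, using another rule |

*Table 1: The adaptive entries in the main result of VY and their improvements. The number $M_s\asymp s^{2+\nu}$ is defined in (10).*

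**The full range of restart lengths.** Cycles of length $s\approx n^\theta$ give the exponent $(1+\theta(1+\nu))\zeta$. Every exponent between those of SD and CG therefore occurs. Conversely, splitting a fixed budget of steps into $m$ equal cycles increases the worst-case loss by a factor of order $m^{(1+\nu)\zeta}$.

**Sharp constants.** For GD with a constant learning rate $\alpha<2$, the worst-case loss under (3) is $\frac12\Gamma(\zeta+1)(2\alpha n)^{-\zeta}(1+o(1))$ (VY, Theorem 4.2). The constant we find for SD is the limit of this expression as $\alpha\nearrow2$. Without eigenvalue decay, CG($s$) improves on it by exactly the factor $s^{\zeta}$.

**Scope.** The sharp constant concerns a growing number of cycles. For a bounded number of cycles, including unrestarted CG, we determine the loss up to constant factors. The non-adaptive entries of the table in VY are unchanged.

## 4 Upper and lower bounds: detailed results

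### 4.1 The effective time of restarted CG (Appendix C)

Let $\rho_0=\rho$. Cycle $k$ selects a residual polynomial $P_k$ of degree at most $s$ that minimizes $\int P_k^2d\rho_k$. We set
$$\rho_{k+1}=P_k^2\rho_k,\qquad \ell_k=\rho_k((0,1])=2L_{k,s},\qquad p_m=\prod_{k<m}P_k .$$
Define the *duration* of a cycle and the *effective time* by
$$\tau_k=-P_k'(0),\qquad t_m=\sum_{k<m}\tau_k .$$
For SD, $t_m$ is the sum of the learning rates. For a shift $z\ge0$, define
$$F_k(z)=\int\frac{\lambda}{\lambda+z}\,d\rho_k,\qquad r_k(z)=\frac{F_{k+1}(z)}{P_k(-z)^2F_k(z)} . \tag{7}$$
The number $r_k(z)$ is the factor by which cycle $k$ would reduce the optimality gap if $A$ were replaced by $A+z$ and the initial gradient were kept.

**Proposition 4.1.** *Let $\rho$ be any finite measure on $(0,1]$ with more than $s$ points in its support.*

1. *For every $m\ge1$,*
$$\tfrac14\,\rho\big((0,\tfrac1{2t_m}]\big)\le \ell_m\le\int e^{-t_m\lambda}d\rho . \tag{8}$$
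2. *For every $z>0$, the sequence $r_k(z)$ is positive and nondecreasing, and*
$$1+z\tau_k\le \frac1{r_k(z)} . \tag{9}$$

The first statement reduces the problem to estimating $t_m$. The second is the source of our uniform lower bounds: an estimate for *one* cycle at a suitable shift bounds the duration of *all later* cycles.

### 4.2 Worst-case loss (Appendices D and E.1)

Call $y=(y_1,\dots,y_s)$ *admissible* if $0<y_1<\dots<y_s$ and $y_j\le(s+1-j)^{-\nu}$ for all $j$. Define
$$M(y)=\sum_{j=1}^s\frac1{y_j}\Big(1+\prod_{i\ne j}\frac{y_i}{|y_i-y_j|}\Big),\qquad M_s=\inf_{y\text{ admissible}}M(y). \tag{10}$$
Here $M(y)$ is the best constant in Markov's inequality at the point 0 for polynomials of degree $s$ on $\{0,y_1,\dots,y_s\}$. Lemma B.1 shows that
$$2(s/2)^{2+\nu}\le M_s\le2s^{2+\nu},\qquad M_1=2,\qquad M_s=2s^2\ \text{ if }\nu=0. \tag{11}$$

**Theorem 4.2.** *Let $\zeta>0$ and $\nu\ge0$. Let $W_{m,s}$ be the supremum of $L_{m,s}$ over $\mathrm P$ or over $\mathrm P'$, and let $\kappa$ be the corresponding constant in (6).*

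1. *For all $m,s\ge1$,*
$$c\,(ms^{2+\nu})^{-\zeta}\le W_{m,s}\le C\,(ms^{2+\nu})^{-\zeta}.$$
2. *As $m\to\infty$, uniformly in $s\ge1$,*
$$W_{m,s}=\frac\kappa2\,(2mM_s)^{-\zeta}\,(1+o(1)). \tag{12}$$
3. *If $\rho\in\mathrm P$ and the cycles have arbitrary lengths $s_1,\dots,s_m$, then the final loss is at most $C\big(\sum_ks_k^{2+\nu}\big)^{-\zeta}$.*

In (12) the supremum is taken before the limit, so the problem may depend on both $m$ and $s$. Formula (2) is the case $s=1$, $\zeta=1$, $\nu=0$ for the class $\mathrm P'$.

### 4.3 One problem for all restart lengths (Appendices E.2 and E.3)

Call $\rho\in\mathrm P$ *hard for CG* if $\inf_{n\ge1}n^{(2+\nu)\zeta}L_{1,n}>0$.

**Theorem 4.3.** *Let $\zeta>0$, $\nu\ge0$ and $\rho\in\mathrm P$.*

1. *If $\rho$ is hard for CG, then there is $c_\rho>0$ such that*
$$L_{m,s}\ge c_\rho\,(ms^{2+\nu})^{-\zeta}\qquad\text{for all }m,s\ge1 .$$
2. *For $\nu>0$, the measure $\rho$ is hard for CG whenever there are $a\in(0,1]$ and $b>0$ such that*
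$$\rho\big((a(k+1)^{-\nu},ak^{-\nu}]\big)\ge b\,k^{-\nu\zeta-1}\qquad\text{for all }k\ge1. \tag{13}$$
*For $\nu=0$, it is hard whenever $\rho\ge b\,d(\lambda^\zeta)$ on some interval $(0,a]$, with $b>0$.*

The theorem applies to $\rho_{\zeta,\nu}$ for all $\zeta$ and $\nu$. After normalization, it also applies to every diagonal problem with $\lambda_k=k^{-\nu}$ and squared target coefficients of order $k^{-\nu\zeta-1}$, and, for non-integer $\zeta$, to the example of VY.

### 4.4 Exact asymptotics on a fixed problem (Appendix F)

**Theorem 4.4.** *Let $\rho\in\mathrm P$ satisfy $\rho((0,\lambda])=D\lambda^\zeta(1+o(1))$ as $\lambda\to0$, with $D>0$. For every $s$ there is a finite $\bar\tau\ge M_s$ such that*
$$L_{m,s}=\frac{D\,\Gamma(\zeta+1)}2\,(2m\bar\tau)^{-\zeta}(1+o(1)),\qquad m\to\infty .$$
*If $\operatorname{supp}\rho=[0,1]$, then $2s^2\le\bar\tau\le4s^2$.*

On the exact power law $d(\lambda^\zeta)$, for example, the loss of CG($s$) is asymptotically within a factor $2^\zeta$ of the worst case, whatever the restart length.

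### 4.5 Gradient Descent with adaptive learning rates

The slow rate of SD is not shared by all adaptive single-step methods.

**Proposition 4.5.** *There is a rule for choosing $\alpha_n$ in $\mathbf w_{n+1}=\mathbf w_n-\alpha_n\nabla L(\mathbf w_n)$ such that $L(\mathbf w_n)\le Cn^{-(2+\nu)\zeta}$ for all $n\ge1$ and $\rho\in\mathrm P$. The rule uses only inner products of observed gradients and does not depend on $\zeta$ or $\nu$.*

The rule combines learning rates computed from Ritz values, as in Fletcher (2012), with the doubling and ordering of roots that VY use for predefined schedules.

*Proof.* Stage $j\ge0$ has $2s$ steps, where $s=2^j$. Let $\mu\in\mathrm P$ be the spectral measure of the residual at the start of the stage.

First take $s$ steps with learning rate 1. The gradients $\mathbf g_0,\dots,\mathbf g_s$ satisfy $\langle\mathbf g_i,\mathbf g_l\rangle=\int(1-\lambda)^{i+l}\lambda\,d\mu$. These moments determine the degree-$s$ CG polynomial $P$ of $\mu$, through equations (17) below. Then use the inverse roots of $P$ as learning rates, in increasing order. If $\mu$ has at most $s$ support points, take the solution $P$ of least degree; the loss then reaches zero and the method stops.

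The measure at the end of the stage is at most $P^2\mu$. By Lemmas C.2 and B.2, it belongs to $\mathrm P$ and has mass at most $Cs^{-(2+\nu)\zeta}$.

Now consider an intermediate step, and let $x$ be the last root used. For $\lambda\le2x$, every used factor of $P$ has modulus at most 1. For $\lambda\ge2x$, every unused factor has modulus at least 1. All measures within the stage are therefore at most $\max(1,P^2)\mu$, whose mass is at most twice that of $\mu$. Since stage $j$ ends before step $2^{j+2}$, the claim follows. ∎

## 5 Conclusion

The rates of SD and CG under power-law conditions are the extreme cases of the rate $(ms^{2+\nu})^{-\zeta}$ of restarted CG. Over many cycles, the worst-case loss is that of gradient flow run for time $M_s$ per cycle.

Two questions remain. We have no lower bound matching Theorem 4.2(3) for general unequal cycle lengths, because our proof that $r_k(z)$ is monotone does not apply when the length increases. It would also be useful to know how long the cycles can be before rounding errors remove the gain from eigenvalue decay.

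## Appendix A. Related work

**Power-law rates.** Rates for CG under source conditions go back to Nemirovskiy and Polyak (1984). Hanke (1996) proved tightness of the exponent $(2+\nu)\zeta$ for $\nu=1,2$. The upper bound for SD under the source condition is in Gilyazov and Gol'dman (2000). VY obtained lower bounds for general exponents and are the closest predecessor of this paper. Lemma B.2 uses the same removal of large eigenvalues as their upper bound.

**Dynamics of restarted CG.** The period-2 behavior of SD was proved by Akaike (1959), and in Hilbert space by Pronzato et al. (2001). Forsythe (1968) conjectured the same behavior for all $s$; see also Faber et al. (2023). Colbrook et al. (2026) show that the conjecture fails for $s\ge4$.

Zhuk (1995) proved that the cycle polynomials converge along even and odd cycles. The convergence of $P_kP_{k+1}$ in Appendix F is a version of his result, which we prove directly in our setting. Such limit theorems concern a fixed problem and a fixed $s$, and do not give the uniform estimates of Theorems 4.2 and 4.3.

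**Borrowed tools.** Monotonicity of the loss reduction per cycle is classical (Forsythe, 1968; Pronzato et al., 2009). Invariance of restarted Krylov iterations under shifts is used by Simoncini (2003) and Frommer et al. (2014). The function $\phi_k$ in Appendix C comes from Nemirovskii's (1986) analysis of CG. Inequality (9) and its use across cycles come from combining these three ideas. The weights on alternation points in Appendix E.1 are those of Greenbaum's (1979) worst case for one run of CG.

## Appendix B. Background on polynomials

Given an admissible $y$, put $y_0=0$ and let $l_0,\dots,l_s$ be the Lagrange basis for the nodes $y_0,\dots,y_s$. Differentiation gives $l_j'(0)=(-1)^{j-1}h_j$, where
$$h_0=\sum_{i=1}^s\frac1{y_i},\qquad h_j=\frac1{y_j}\prod_{i\ne0,j}\frac{y_i}{|y_i-y_j|}\quad(j\ge1).$$
Thus $M(y)=\sum_{j=0}^sh_j$, and
$$-q'(0)=\sum_{j=0}^s(-1)^jh_jq(y_j)\qquad\text{whenever }\deg q\le s. \tag{14}$$
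Let $Q_y$ be the polynomial of degree $s$ with $Q_y(y_j)=(-1)^j$. It is residual, has $s$ positive roots, and satisfies $-Q_y'(0)=M(y)$. Factoring it gives
$$1+M(y)z\le Q_y(-z)\le e^{M(y)z},\qquad z\ge0. \tag{15}$$
Below, $T_d$ denotes the Chebyshev polynomial of the first kind.

**Lemma B.1.** *Relations (11) hold, and $M_s\ge 2s^2$. If $\rho$ satisfies (5) and has more than $s$ support points, then $|Q_y|\le1$ on $\operatorname{supp}\rho$ for some admissible $y$.*

*Proof.* The nodes $y_j=s^{-\nu}\sin^2\frac{\pi j}{2s}$ are admissible and give $Q_y(\lambda)=T_s(1-2s^\nu\lambda)$. Hence $M_s\le2s^{2+\nu}$.

For any admissible $y$ and $0\le j<s$, the polynomial
$$T_{s-j}(1-2\lambda/y_{s-j})\prod_{i>s-j}(1-\lambda/y_i)$$
has modulus at most 1 at all nodes. By (14), $M(y)\ge2(s-j)^2(j+1)^\nu$. Taking $j=\lfloor s/2\rfloor$ and $j=0$ gives the remaining claims about $M_s$.

For the last statement, take the monic polynomial of degree $s$ with the least uniform norm on $\operatorname{supp}\rho\cup\{0\}$. By the alternation theorem, it attains this norm with alternating signs at points $y_0<\dots<y_s$ of that set. All its roots lie in $(y_0,y_s)$, so its modulus is strictly decreasing on $(-\infty,y_0]$. This forces $y_0=0$. Dividing by the value at 0 gives $Q_y$, and $y$ is admissible by (5). ∎

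**Lemma B.2.** *Let $\rho\in\mathrm P$ and $n\ge1$. There is a residual polynomial $q$ of degree at most $n$ such that*
$$q(\lambda)^2\le\min\big(1,\,C(n^{2+\nu}\lambda)^{-\zeta-1}\big)\quad\text{on }\operatorname{supp}\rho . \tag{16}$$
*In particular, $\int q^2d\rho\le Cn^{-(2+\nu)\zeta}$.*

*Proof.* Put $j=\lfloor n/2\rfloor$, $a=(j+1)^{-\nu}$, $b=\lceil\zeta\rceil$ and $d=1+\lfloor n/(2b)\rfloor$. Take
$$q(\lambda)=\Big(\frac{1-T_d(1-2\lambda/a)}{2d^2\lambda/a}\Big)^b\prod_{x\in\operatorname{supp}\rho,\ x>a}(1-\lambda/x).$$
By (5), its degree is at most $b(d-1)+j\le n$. It vanishes at the support points above $a$. On $[0,a]$, the product lies in $[0,1]$ and the fraction lies in $[0,\min(1,a/(d^2\lambda))]$. Since $a/d^2\le Cn^{-2-\nu}$ and $2b\ge\zeta+1$, we obtain (16). The right side of (16) is nonincreasing, and integrating it against $d(\lambda^\zeta)$ proves the last claim. ∎

**Laguerre inequalities.** Write $\|g\|_\alpha^2=\int_0^\infty g^2x^\alpha e^{-x}dx$ for $\alpha>-1$. If $\deg g\le n$, $n\ge1$ and $\beta\ge0$, then
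$$\|g'\|_{\alpha+1}^2\le n\|g\|_\alpha^2,\qquad \|g\|_{\alpha+\beta}^2\le C_{\alpha,\beta}\,n^\beta\|g\|_\alpha^2,\qquad g(0)^2\le C_\alpha n^{\alpha+1}\|g\|_\alpha^2. \tag{L}$$
To see this, expand $g$ in orthonormal Laguerre polynomials $e_j$ (Szegő, 1975, §5.1).

- The first inequality follows from $-(x^{\alpha+1}e^{-x}e_j')'=jx^\alpha e^{-x}e_j$.
- The second holds for $\beta=1$ because the recurrence coefficients are $O(j+1)$. Iteration gives integer $\beta$, and Hölder's inequality gives the rest.
- The third follows from $\sum_{j\le n}e_j(0)^2=\binom{n+\alpha+1}{n}/\Gamma(\alpha+1)$.

## Appendix C. Proof of Proposition 4.1

The minimizing property of $P_k$ is equivalent to
$$\int P_k\,u\,\lambda\,d\rho_k=0\qquad\text{whenever }\deg u<s. \tag{17}$$
Taking $\lambda u=P_{k+1}-P_k$ and applying Cauchy–Schwarz gives
$$\ell_{k+1}=\int P_kP_{k+1}d\rho_k\le\sqrt{\ell_k\ell_{k+2}}. \tag{18}$$
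We have $\ell_{k+1}>0$ exactly when $\rho_k$ has more than $s$ support points. By (18), this property passes from $\rho_0$ to every $\rho_k$. Hence $P_k$ is the orthogonal polynomial of degree $s$ for $\lambda\rho_k$, and its roots are simple and lie in $(0,1)$. The duration $\tau_k$ is the sum of their inverses.

Let $x_k$ be the smallest root, and define
$$\phi_k(\lambda)=\frac{P_k(\lambda)^2}{1-\lambda/x_k}\ \text{ for }0\le\lambda<x_k,\qquad \phi_k(\lambda)=0\ \text{ for }\lambda\ge x_k .$$
On $[0,x_k)$ this is a product of positive decreasing linear factors. Thus $\phi_k$ is nonincreasing, and
$$0\le\phi_k(\lambda)\le e^{-(2\tau_k-1/x_k)\lambda}\le e^{-\tau_k\lambda}. \tag{19}$$

**Lemma C.1.** *Let $z\ge0$ and $\mu_k^z=\frac\lambda{\lambda+z}\rho_k$. For every polynomial $q$ of degree at most $s$,*
$$\int P_kq\,d\mu_k^z=\frac{q(-z)}{P_k(-z)}F_{k+1}(z). \tag{20}$$
*Consequently,*
$$r_k(z)F_k(z)=\min_{\deg q\le s,\ q(-z)=1}\int q^2d\mu_k^z, \tag{21}$$
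$$F_{k+1}(z)\le(1+z/x_k)\int\phi_k\,d\mu_k^z . \tag{22}$$

*Proof.* The polynomial $q-\frac{q(-z)}{P_k(-z)}P_k$ has the form $(\lambda+z)u$ with $\deg u<s$. So (20) follows from (17). Cauchy–Schwarz in (20) gives (21), with the minimum attained at $P_k/P_k(-z)$.

For (22), take $q=P_k/(1-\lambda/x_k)$ in (20). The product $P_kq$ equals $\phi_k$ on $[0,x_k]$ and is nonpositive beyond $x_k$. ∎

**Lemma C.2.** *For every bounded nonincreasing $f\ge0$,*
$$\int f\,d\rho_{k+1}\le\int f\phi_k\,d\rho_k .$$
*In particular, $\rho_k\in\mathrm P$ implies $\rho_{k+1}\in\mathrm P$.*

*Proof.* By the layer-cake formula, it suffices to treat the indicator of an interval $I$ with left endpoint 0. If $I\subset(0,x_k]$, use $P_k^2\le\phi_k$ on $I$. Otherwise $I\supset(0,x_k]$, and (22) with $z=0$ gives
$$\rho_{k+1}(I)\le\ell_{k+1}\le\int_I\phi_k\,d\rho_k.$$
Since $\phi_k\le1$, condition (3) is inherited. Condition (5) is inherited because the support does not grow. ∎

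*Proof of Statement 1.* Iterating Lemma C.2 and using (19) gives the upper bound in (8). For $\lambda\le1/(2t_m)$, every linear factor of $p_m$ lies in $[0,1]$, so $p_m(\lambda)\ge1-t_m\lambda\ge\frac12$. This gives the lower bound.

*Proof of Statement 2.* Take $q=P_{k+1}$ in (20). By Cauchy–Schwarz,
$$\frac{P_{k+1}(-z)}{P_k(-z)}F_{k+1}(z)\le\sqrt{F_k(z)F_{k+2}(z)} .$$
Squaring shows that $r_k(z)\le r_{k+1}(z)$. Finally, (22) and $\phi_k\le1$ give
$$r_k(z)\le\frac{1+z/x_k}{P_k(-z)^2}\le\frac1{P_k(-z)}\le\frac1{1+z\tau_k}. \qquad ∎$$

We will also use the telescoped form of (7):
$$F_m(z)=F_j(z)\prod_{k=j}^{m-1}r_k(z)P_k(-z)^2,\qquad j\le m. \tag{23}$$

## Appendix D. Upper bounds

Throughout this appendix, $\rho\in\mathrm P$ and $M=M_s$. We assume that $\rho$ has more than $s$ support points, since otherwise the loss vanishes after one cycle.

**Lemma D.1.** *Let $z>0$ and $v_k=(\ell_k/2)^{1/\zeta}$. Then*
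$$r_k(z)\le(1+Mz)^{-2}, \tag{24}$$
$$\frac{\ell_k}2\cdot\frac{v_k}{v_k+z}\le F_k(z)\le\Big(1+\frac1{2Mz}\Big)(\ell_k-\ell_{k+1}). \tag{25}$$

*Proof.* For (24), take $y$ from Lemma B.1, substitute $q=Q_y/Q_y(-z)$ in (21), and use (15).

Since $\rho_k$ satisfies (3), at least half of its mass lies above $v_k$. This proves the left inequality in (25).

Writing $q=1-(\lambda+z)u$ in (21) gives
$$(1-r_k(z))F_k(z)=\max_{\deg u<s}\int\big(2u-(\lambda+z)u^2\big)\lambda\,d\rho_k .$$
The right side is nonincreasing in $z$ and equals $\ell_k-\ell_{k+1}$ at $z=0$. By (24), $(1-r_k(z))^{-1}\le1+1/(2Mz)$, which proves the right inequality. ∎

### D.1 The upper bounds in Theorem 4.2(1) and (3)

We claim that every cycle satisfies
$$\ell_{k+1}^{-1/\zeta}\ge\ell_k^{-1/\zeta}+cM. \tag{26}$$
Lemma B.2 applied to $\rho_k$, together with (11), gives $\ell_{k+1}^{-1/\zeta}\ge c_1M$. This proves (26) when $\ell_k^{-1/\zeta}\le c_1M/2$.

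In the remaining case, $Mv_k\le2/c_1$. Taking $z=v_k$ in (25) gives
$$\ell_k-\ell_{k+1}\ge\frac{2Mv_k}{1+2Mv_k}\cdot\frac{\ell_k}4\ge cMv_k\ell_k .$$
Therefore $\ell_{k+1}^{-1/\zeta}\ge\ell_k^{-1/\zeta}(1+cMv_k/\zeta)$. Since $v_k\ell_k^{-1/\zeta}=2^{-1/\zeta}$, this again proves (26).

Inequality (26) concerns one cycle started from an arbitrary measure in $\mathrm P$, and cycles preserve $\mathrm P$. We may therefore sum it over cycles of any lengths, unless the loss reaches zero, in which case there is nothing to prove. With (11), this gives Statement 3 and the upper bound in Statement 1. ∎

For equal lengths, (18) shows that the sequence $\ell_k$ is convex. Hence
$$\ell_m-\ell_{m+1}\le\frac2m\,\ell_{\lceil m/2\rceil}\le\frac Cm\,(mM)^{-\zeta}. \tag{27}$$

### D.2 The upper bound in (12)

The exponent in (8) is too small by a factor of up to 2. We recover this factor by treating cycles with a very small root separately.

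Let $m$ be large, and put
$$\varepsilon=\sqrt{(\log m)/m},\qquad z=\varepsilon/M,\qquad \eta=z/3 .$$
Define
$$\omega_k=\begin{cases}2\tau_k,&x_k\ge\eta,\\ 2\tau_k-1/x_k,&x_k<\eta,\end{cases}\qquad \Omega=\sum_{k=1}^{m-1}\omega_k .$$
We may assume that $\ell_m\ge\kappa(2mM)^{-\zeta}$, since otherwise the desired bound holds.

**Step 1: the mass below $\eta$.** Let $f\ge0$ be bounded, nonincreasing and zero beyond $\eta$. Then
$$\int f\,d\rho_{k+1}\le\int fe^{-\omega_k\lambda}d\rho_k .$$
If $x_k\ge\eta$, this follows from $P_k^2\le e^{-2\tau_k\lambda}$ on $[0,\eta]$. Otherwise it follows from Lemma C.2 and (19). Iterating, and then applying Lemma C.2 and (6), we obtain
$$\rho_m((0,\eta])\le\int e^{-\Omega\lambda}d\rho_1\le\int e^{-\Omega\lambda}d\rho\le\kappa\,\Omega^{-\zeta}.$$

**Step 2: a lower bound for $\Omega$.** Every cycle satisfies $P_k(-z)^2\le e^{z\omega_k}$. To see this, use $1+u\le e^u$ for each root, except that when $x_k<\eta$ we use $(1+u)^2\le e^u$ for $u=z/x_k>3$. By (23) and (24),
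$$F_m(z)\le\ell_1(1+\varepsilon)^{-2(m-1)}e^{z\Omega}\le CM^{-\zeta}(1+\varepsilon)^{-2(m-1)}e^{z\Omega}.$$
On the other hand, our assumption on $\ell_m$ gives $v_m\ge c/(mM)$. So (25) gives $F_m(z)\ge c\,m^{-\zeta-1}M^{-\zeta}$. Comparing the two bounds,
$$\Omega\ge\frac M\varepsilon\big(2(m-1)\log(1+\varepsilon)-C\log m\big)\ge2mM(1-C\varepsilon).$$

**Step 3: the mass above $\eta$.** For $\lambda>\eta$ we have $\lambda/(\lambda+z)>1/4$. By (25) and (27),
$$\rho_m((\eta,1])\le4F_m(z)\le\frac{C}{\varepsilon m}(mM)^{-\zeta}\le C\varepsilon\,(mM)^{-\zeta}.$$

Together, the three steps give $\ell_m\le\kappa(2mM)^{-\zeta}(1+C\varepsilon)$. Both $C$ and the required size of $m$ depend only on $\zeta$ and $\nu$. ∎

## Appendix E. Lower bounds

We will use the following observation. If $c_0\lambda^\zeta\le\rho((0,\lambda])\le\lambda^\zeta$ on $(0,1]$, then
$$\int_{(0,\eta]}\lambda\,d\rho\ge(c_0/2)^{1+1/\zeta}\,\eta^{\zeta+1},\qquad 0<\eta\le1. \tag{28}$$
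Indeed, the interval $((c_0/2)^{1/\zeta}\eta,\eta]$ has mass at least $c_0\eta^\zeta/2$.

### E.1 The lower bounds in Theorem 4.2

In this subsection, "large $m$" and $o(1)$ are uniform in $s$. Put $\varepsilon=m^{-1/5}$. Choose an admissible $y$ with $M:=M(y)\le(1+\varepsilon)M_s$, and put $z=\varepsilon/M$.

**Step 1: construction.** Define a measure $\rho^\circ$ on $(0,\eta]$ as follows.

- For $\mathrm P$, let $\eta=\varepsilon^4/M$, and let $\rho^\circ$ be the restriction of $\rho_{\zeta,\nu}$ to $(0,\eta]$.
- For $\mathrm P'$, let $\eta=\zeta/(2mM)$ and $\rho^\circ=(1-\varepsilon)\eta^\zeta\delta_\eta$.

Put $\gamma=\int\lambda\,d\rho^\circ$. In both cases, for large $m$,
$$c/m\le\eta M\le\varepsilon^4,\qquad c\,\eta^{\zeta+1}\le\gamma\le\eta^{\zeta+1},$$
where the first case uses (28). With the weights $h_j$ from Appendix B, set
$$\rho=\rho^\circ+\gamma\sum_{j=1}^sh_j\delta_{y_j}.$$

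We check that $\rho$ is in the required class for large $m$. Note that $y_1\ge1/h_0\ge1/M$. The total mass satisfies
$$\ell_0\le\eta^\zeta+\gamma M\le2\eta^\zeta\le y_1^\zeta,$$
so (3) holds. In the second case,
$$\int\lambda^{-\zeta}d\rho\le1-\varepsilon+\gamma M^{\zeta+1}\le1-\varepsilon+\varepsilon^4\le1,$$
so (4) holds. Finally, for $\nu>0$ we have $\eta\le\varepsilon^4y_1\le\varepsilon^4s^{-\nu}\le(s+1)^{-\nu}$. The $i$-th largest atom of $\rho^\circ$ is thus at most $(s+i)^{-\nu}$, and (5) holds.

**Step 2: the first cycle.** By (14), Cauchy–Schwarz and $\ell_1\le\ell_0$,
$$\tau_0\le M+\Big(M\sum_{j\ge1}h_jP_0(y_j)^2\Big)^{1/2}\le M+\sqrt{M\ell_1/\gamma}\le M+C\sqrt{M/\eta}.$$
Thus $\eta\tau_0\le C\varepsilon^2$, and $P_0\ge1-C\varepsilon^2$ on $[0,\eta]$.

Let $\sigma=\delta_0+\sum_{j\ge1}y_jh_j\delta_{y_j}$. The measure $\gamma\sigma$ is obtained from $\lambda\rho$ by moving all mass in $(0,\eta]$ to 0. Since $\eta/z\le\varepsilon^3$,
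$$F_1(z)\ge(1-C\varepsilon^2)\,\gamma\int\frac{P_0^2\,d\sigma}{\lambda+z},\qquad F_0(z)\le\gamma\int\frac{d\sigma}{\lambda+z}.$$
Applying (14) to $q=\lambda u$ shows that $\int Q_yu\,d\sigma=0$ whenever $\deg u<s$. The proof of (21) used only this kind of orthogonality. Since $Q_y^2=1$ on $\operatorname{supp}\sigma$, the same proof gives
$$\int\frac{P_0^2\,d\sigma}{\lambda+z}\ge\frac{P_0(-z)^2}{Q_y(-z)^2}\int\frac{d\sigma}{\lambda+z}.$$
Combining these estimates with (15), we obtain
$$r_0(z)\ge e^{-2\varepsilon-C\varepsilon^2}.$$

**Step 3: all cycles.** By Proposition 4.1(2), every $r_k(z)$ satisfies the same bound, and $z\tau_k\le3\varepsilon$ for large $m$. Hence
$$\log P_k(-z)\ge\log(1+z\tau_k)\ge(1-2\varepsilon)z\tau_k .$$
Also $F_m(z)\le\ell_0\le2\eta^\zeta$ and $F_0(z)\ge\gamma/(2z)$, so $F_m(z)/F_0(z)\le Cz/\eta\le Cm$. Taking logarithms in (23) gives
$$2(1-2\varepsilon)\,z\,t_m\le m(2\varepsilon+C\varepsilon^2)+\log(Cm).$$
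It follows that $t_m\le(1+o(1))\,mM$.

**Step 4: the loss.** On $[0,\eta]$ we have $\lambda\tau_k\le3\varepsilon^4$ and $P_k(\lambda)\ge1-\lambda\tau_k$. Therefore $p_m^2\ge e^{-B\lambda}$ on this interval, for some $B=(1+o(1))2mM$.

For $\mathrm P'$, this gives
$$\ell_m\ge(1-\varepsilon)\eta^\zeta e^{-B\eta}=(1+o(1))(\zeta/e)^\zeta(2mM)^{-\zeta}.$$
For $\mathrm P$, we have $\eta\to0$ and $B\eta\to\infty$, uniformly in $s$. Thus
$$\ell_m\ge\int e^{-B\lambda}d\rho^\circ\ge\int_0^{B\eta}e^{-u}\rho_{\zeta,\nu}((0,u/B])\,du=(1+o(1))\,\Gamma(\zeta+1)(2mM)^{-\zeta}.$$

This completes the proof of (12). By (11), it also proves the lower bound in Statement 1 for all $s$ and all $m\ge m_0(\zeta,\nu)$. For smaller $m$, use $W_{m,s}\ge W_{m_0,s}$. ∎

### E.2 Proof of Theorem 4.3(1)

Here constants may depend on $\rho$, but not on $m$ or $s$.

**Step 1: a hard measure has enough mass near zero.** Let $N=n^{2+\nu}$ and $K\ge1$. Hardness, (16) and (3) give
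$$\begin{aligned}cN^{-\zeta}&\le\rho((0,K/N])+C\int_0^\infty\max(K,N\lambda)^{-\zeta-1}d(\lambda^\zeta)\\ &\le\rho((0,K/N])+CK^{-1}N^{-\zeta}.\end{aligned}$$
Fix $K$ large enough to absorb the last term into the left side. Consecutive values of $N$ have bounded ratio, so
$$\rho((0,\lambda])\ge c\lambda^\zeta,\qquad0<\lambda\le1. \tag{29}$$

**Step 2: the second cycle.** Now put $N=s^{2+\nu}$. Since $p_2$ has degree $2s$, optimality of CG gives $\ell_2\ge2L_{1,2s}\ge cN^{-\zeta}$. By (8) and (6), $\ell_2\le\Gamma(\zeta+1)t_2^{-\zeta}$. Hence $t_2\le C_1N$ for some $C_1\ge1$.

Take $z=1/(2C_1N)$. Then $p_2\ge\frac12$ on $[0,z]$, and (28) and (29) give
$$F_2(z)\ge\frac1{8z}\int_{(0,z]}\lambda\,d\rho\ge cN^{-\zeta}.$$
By Lemma B.2, $F_1(z)\le\ell_1\le CN^{-\zeta}$. Also $P_1(-z)^2\le e^{2z\tau_1}\le e$. Therefore $r_1(z)\ge c$.

**Step 3: all cycles.** Proposition 4.1(2) gives $\tau_k\le1/(zr_1(z))\le CN$ for every $k\ge1$. Since $\tau_0\le t_2$, we obtain $t_m\le CmN$. The lower bound in (8), together with (29), now gives $\ell_m\ge c(mN)^{-\zeta}$. ∎

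### E.3 Proof of Theorem 4.3(2)

Here constants may also depend on $a$ and $b$. Let $q$ be a residual polynomial of degree at most $n$. For a small $\varepsilon>0$ to be fixed below, put
$$h=\varepsilon n^{-1-\nu},\qquad u(\lambda)=q(\lambda)e^{-\lambda/(2h)},\qquad S=\int_0^\infty u^2\lambda^{\zeta-1}d\lambda .$$
Apply (L) to $g(x)=q(hx)$ with $\alpha=\zeta-1$. This gives
$$S\ge c\,(h/n)^\zeta,\qquad \int_a^\infty u^2\lambda^{\zeta-1}d\lambda\le a^{-1}\int_0^\infty u^2\lambda^{\zeta}d\lambda\le ChnS\le C\varepsilon S. \tag{30}$$

Suppose that $\nu>0$, and let $I_k$ be the intervals in (13). On $I_k$ we have $\lambda\asymp k^{-\nu}$ and $|I_k|\asymp\lambda^{1+1/\nu}$. By (13), $\int_{I_k}\lambda^{\zeta-1}d\lambda\le C\rho(I_k)$. Moreover,
$$\sup_{I_k}u^2\le2\inf_{I_k}u^2+2|I_k|\int_{I_k}u'^2d\lambda .$$
Multiply by $\int_{I_k}\lambda^{\zeta-1}d\lambda$, sum over $k$, and use $u^2\le q^2$. The result is
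$$\int_0^au^2\lambda^{\zeta-1}d\lambda\le C\int q^2d\rho+C\int_0^\infty u'^2\lambda^{\zeta+1+2/\nu}d\lambda . \tag{31}$$
By (L), the last integral equals
$$h^{\zeta+2/\nu}\,\|g'-g/2\|^2_{\zeta+1+2/\nu}\le Ch^{2/\nu}n^{2+2/\nu}S=C\varepsilon^{2/\nu}S .$$

If $\nu=0$, the hypothesis gives (31) directly, without the derivative term.

In either case, fix $\varepsilon$ so small that the error terms in (30) and (31) total at most $S/2$. Then $\int q^2d\rho\ge cS\ge c\,n^{-(2+\nu)\zeta}$. Since $q$ was arbitrary, $\rho$ is hard for CG. ∎

## Appendix F. Proof of Theorem 4.4

Here $\rho$ and $s$ are fixed, and constants may depend on both. By Proposition 4.1(2), $\tau_k\le\tau^*:=1/r_0(1)$ for all $k$. All roots therefore lie in $[1/\tau^*,1]$, and the polynomials $R_k=P_kP_{k+1}$ have bounded coefficients.

**Step 1: $R_k$ converges.** For $z>0$, let $r(z)=\lim_kr_k(z)\in(0,1]$. By (20) and (23), under the probability measure $\mu_k^z/F_k(z)$ the polynomial $R_k$ has mean $R_k(-z)r_k(z)$ and variance
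$$R_k(-z)^2\,r_k(z)\big(r_{k+1}(z)-r_k(z)\big)\longrightarrow0 .$$
The density of this probability measure with respect to the one at shift 1 is bounded uniformly in $k$. Hence the two means differ by $o(1)$.

Every limit point $R$ of the sequence $R_k$ thus satisfies $R(-z)r(z)=R(-1)r(1)$ for all $z>0$. Any two limit points are proportional, and they are equal because $R(0)=1$. So $R_k\to R$, and
$$t_m/m\to\bar\tau:=-R'(0)/2>0 .$$

**Step 2: the loss.** Fix $0<\eta<1/\tau^*$. By (25) and (27),
$$\rho_m((\eta,1])\le2F_m(\eta)=O(m^{-\zeta-1}).$$
On $[0,\eta]$ we have
$$e^{-2t_m\lambda/(1-\eta\tau^*)}\le p_m(\lambda)^2\le e^{-2t_m\lambda}.$$
Integration by parts and dominated convergence give
$$\int_{(0,\eta]}e^{-B\lambda}d\rho=D\,\Gamma(\zeta+1)B^{-\zeta}(1+o(1)),\qquad B\to\infty.$$
Letting $m\to\infty$ and then $\eta\to0$ proves the asymptotic formula.

**Step 3: bounds on $\bar\tau$.** Fix $z>0$. By (23) and (24),
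$$F_m(z)\le F_0(z)e^{2zt_m}(1+M_sz)^{-2m}.$$
By (25) and Step 2, $F_m(z)$ decays at most polynomially in $m$. Hence $z\bar\tau\ge\log(1+M_sz)$, and letting $z\to0$ gives $\bar\tau\ge M_s$.

Finally, suppose that $\operatorname{supp}\rho=[0,1]$. If $|R|>1$ somewhere on $[0,1]$, then on some subinterval $|R_k|$ exceeds a fixed number greater than 1 for all large $k$. Every $\rho_k$ gives that subinterval positive mass, so $\ell_{2k}\to\infty$, which is impossible. Thus $|R|\le1$ on $[0,1]$. Markov's inequality for degree $2s$ then gives $2\bar\tau=|R'(0)|\le8s^2$. ∎
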